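# A Short Analysis of Asynchronous Multi-Agent Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained analysis of Async-NLin-UCB and Async-NLSVI-UCB, in which $M$ agents learn a common bandit or Markov decision process (MDP) through a server. Asynchrony is handled by two elementary arguments: a count of overlapping intervals, which controls both regret and communication, and a single supermartingale, which gives the confidence radius. For horizon $H$, eluder dimension $d$ and communication threshold $\alpha$, we obtain $\widetilde O(Hd(M+1/\alpha))$ communications, improving the original bound by a factor $1+M\alpha$. We recover the original MDP regret bound whenever the original communication bound is nontrivial. Without any restriction, that regret bound is false. We give a counterexample and prove a corrected bound, with additive term $\widetilde O(H^2Md)$, for all parameters.

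## 1 Introduction

In asynchronous multi-agent reinforcement learning (RL), agents act in an arbitrary order, and each decides for itself when to contact the server. This creates two difficulties. An agent may act on information that is long out of date. Moreover, whether an observation has reached the server depends on later observations, so the noise in the server's data does not form a martingale.

Anonymous [2024], which we call *the source*, proposed algorithms for this setting with general function classes. Its analysis reorders the participants, divides the run into epochs, compares the server's data with all collected data, and combines global and local concentration inequalities. We show that none of these steps is needed.

Our contributions are as follows.

- **One count for regret and communication.** We list the observations in the order in which they are uploaded. Each agent's communications cut this list into disjoint intervals, so few intervals can carry much information. Both bounds follow from this observation (Lemma 6.3).
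- **One supermartingale for the server's data.** We give each local batch a random multiplier with two possible values. Jensen's inequality retains the noise of the uploaded batches, and the AM–GM inequality cancels the noise of the others (Lemma 6.1).
- **A necessary correction.** The source's regret bounds fail when there are many agents and few rounds (Proposition 5.4), so they cannot be proved exactly as printed. We replace $1+M\alpha$ by $M$ in the lower-order term and leave the leading term unchanged. Remark 5.3 recovers the printed bound once the number of episodes exceeds an explicit threshold. Sections 4.1 and 5.1 spell out three conventions on which the source's proof also relies.

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\mathcal F-\mathcal F=\{f_1-f_2:f_1,f_2\in\mathcal F\}$. The symbol $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithms. Throughout, $\lambda,\alpha>0$, $\delta\in(0,1)$, and $C\ge1$ is a sufficiently large absolute constant. The maxima and minima in the algorithms are assumed to be attained, and ties are broken deterministically.

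## 2 Related Work

### 2.1 Multi-Agent Bandits

Wang et al. [2020b] analyzed synchronous linear bandits by separating periods of small and large information gain. Li and Wang [2022] introduced an asynchronous protocol, and He et al. [2022] removed its forced downloads. The epochs and the global and local concentration bounds of the source follow He et al. Their regret bound does contain an additive $\widetilde O(dM)$ term.

Our count draws on the separation used by Wang et al. It also uses an analogue of Lemma 1 of Desautels et al. [2012], which bounds the ratio of outdated to current uncertainty by the exponential of the intervening information. Listing data by upload time is related to the source's reordering. However, we only apply a deterministic inequality to the realized points and never alter the run.

### 2.2 Multi-Agent RL

For linear MDPs, Min et al. [2023] treated the asynchronous protocol, and Liang et al. [2026] gave a synchronous method that does not share trajectories. Both build on the value iteration of Jin et al. [2020], as does our regret decomposition. The source is the only earlier analysis we know of the present algorithms. Table 1 compares the bounds.

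| Analysis | Setting | Additive regret term | Communication |
|---|---|---|---|
| He et al. [2022] | linear bandits | $dM$ | $d(M+1/\alpha)$ |
| Source, Theorem 4.3 | general bandits | $d(1+M\alpha)$ † | $d(1+M\alpha)^2/\alpha$ |
| Theorem 4.1 here | general bandits | $dM$ | $d(M+1/\alpha)$ |
| Source, Theorem 5.1 | general MDPs | $H^2d(1+M\alpha)$ † | $Hd(1+M\alpha)^2/\alpha$ |
| Theorem 5.2 here | general MDPs | $H^2dM$ | $Hd(M+1/\alpha)$ |

Table 1: Bounds up to logarithmic factors. The regret bounds marked † are refuted by Proposition 5.4.

### 2.3 General Function Approximation

The eluder dimension is due to Russo and Van Roy [2013]. Lemma 6.2 and its proof are standard; see Wang et al. [2020a] and Appendix C.3 of the source. We include the proof for completeness. Uncertainty estimators and bonus oracles appear in Agarwal et al. [2023], and Zhao et al. [2023] use them in a single-agent switching rule.

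Lemma 6.1 uses the classical method of mixtures [Robbins, 1970; Abbasi-Yadkori et al., 2011], with a change of measure familiar from PAC-Bayes arguments. We have not seen its two-point mixture over batches elsewhere.

## 3 Preliminaries

### 3.1 Multi-Agent Contextual Bandits

In round $t\in[T]$, an arbitrary agent $m_t\in[M]$ chooses $a_t$ from a given set $\mathcal A_t\subseteq\mathcal A$ and observes $r_t=f^*(a_t)+\eta_t$. The function $f^*$ belongs to a known class $\mathcal F$ with values in $[-1,1]$. Given the past, $m_t$ and $a_t$, the noise is $R$-sub-Gaussian for some $R>0$. That is, its conditional moment generating function is at most $s\mapsto e^{s^2R^2/2}$. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\max_{a\in\mathcal A_t}f^*(a)-f^*(a_t)\Big].$$

### 3.2 Multi-Agent Episodic MDPs

The MDP has horizon $H$, transition kernels $\mathbb P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$. Write $\mathcal T_hV=r_h+\mathbb P_hV$. The value functions of a policy $\pi$ are $V_h^\pi$, and the optimal ones are $V_h^*$ and $Q_h^*$.

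In episode $k\in[K]$, an arbitrary agent $m_k$ follows a policy $\pi_k$ and visits the pairs $z_h^k=(s_h^k,a_h^k)$. The regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big].$$
At level $h$, the learner uses a class $\mathcal F_h$ of functions on state-action pairs with values in $[0,2H]$.

To treat both models together, we call episodes rounds, and we drop $h$ when one level is fixed. A bandit has a single level, with $H=1$, $K=T$ and $z_k=a_k$.

### 3.3 Eluder Dimension and Covering Number

A point $z$ is *$\epsilon$-dependent* on a finite collection $X$ if every $g\in\mathcal F-\mathcal F$ with $\sum_{x\in X}g(x)^2\le\epsilon^2$ satisfies $|g(z)|\le\epsilon$. Otherwise it is *$\epsilon$-independent* of $X$. The eluder dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence in which, for some common $\epsilon'>\epsilon$, every point is $\epsilon'$-independent of its predecessors. Put
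$$d=\max\Big\{1,\ \max_h\dim_E\big(\mathcal F_h,\sqrt{\lambda/K}\big)\Big\},\qquad \Lambda=\log\frac{2K}{\min\{1,\lambda\}}.$$
The source uses the scale $\lambda/K$, which gives a dimension at least as large whenever $\lambda\le K$.

We write $N(\mathcal F,\gamma)$ for the least size of a subset of $\mathcal F$ that approximates every member of $\mathcal F$ within $\gamma$ in the supremum norm.

### 3.4 Communication Protocol

We identify a dataset with a set $Z$ of rounds. At a fixed level, define
$$\|g\|_Z^2=\sum_{k\in Z}g(z_k)^2,\qquad D^2(z;Z)=\sup_{g\in\mathcal F-\mathcal F}\frac{g(z)^2}{\lambda+\|g\|_Z^2}.$$
As in the source, an oracle with radius $\beta$ returns a bonus $b_Z$ from a fixed class $\mathcal W$ such that
$$D(z;Z)\le \frac{b_Z(z)}{\sqrt{\beta^2+\lambda}}\le C_{\mathcal B}D(z;Z),\tag{1}$$
where $C_{\mathcal B}$ is an absolute constant. In particular,
$$g\in\mathcal F-\mathcal F,\quad \|g\|_Z\le\beta\quad\Longrightarrow\quad |g|\le b_Z\text{ everywhere}.\tag{2}$$

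An agent can communicate only at the end of one of its own rounds. It uploads its new data and then downloads functions computed from the updated server dataset. Let $Z_k$ be the server dataset at the end of round $k$, with $Z_0=\varnothing$.

Cutting each agent's sequence of rounds after each of its communications divides the rounds into **blocks**. At any time, a block is either *uploaded* or *pending*, and at most $M$ blocks are pending. The **base** $Z(B)$ of a block $B$ is the server dataset just after the last communication of its agent before $B$. It is empty if there was no such communication.

In a round $k\in B$, the agent holds the bonus $b^k=b_{Z(B)}$. The **weight** of that round is
$$w_k=\frac{b^k(z_k)^2}{\beta^2+\lambda}.$$
The agent communicates as soon as its current block has total weight at least $\alpha$ at some level. We use only two consequences of this rule.

- **(P1)** At every level, a pending block has weight less than $\alpha$. So does an uploaded block with its last round removed.
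- **(P2)** An uploaded block has weight at least $\alpha$ at some level.

The number of agents enters our confidence radius through
$$q=\frac{M\alpha}{1+M\alpha},\qquad \kappa=Mq\log\frac2q\le 1+M^2\alpha\log(2M).\tag{3}$$
The inequality follows from $\kappa=Mq\log(2M)+Mq\log\frac1{Mq}$, since $q\le M\alpha$ and $x\log(1/x)\le1$.

## 4 Multi-Agent Contextual Bandits

### 4.1 Algorithm: Async-NLin-UCB

On a dataset $Z$, the server computes
$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{t\in Z}(f(a_t)-r_t)^2$$
and returns $\widehat f+b_Z$ and $b_Z$. Each agent maximizes its latest copy of $\widehat f+b_Z$ and communicates as in Section 3.4.

In both models, agents start with the server's output on the empty dataset. The source starts with a constant decision function, under which all actions tie, so our convention amounts to a rule for breaking those ties. Some such rule is necessary. If $\mathcal F=\{f^*\}$, then all bonuses vanish and nobody communicates, so arbitrary tie-breaking could select a bad action forever.

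### 4.2 Theoretical Results

**Theorem 4.1.** *Let $0<\gamma\le R/T$ and*
$$\beta^2\ge C\Big[\lambda+R^2\Big(\kappa+\log\frac{2N(\mathcal F,\gamma)}\delta\Big)\Big].$$
*With probability at least $1-\delta$, Async-NLin-UCB satisfies*
$$\mathrm{Reg}(T)=O\Big(\beta\sqrt{(1+M\alpha)dT}\,\Lambda+Md\Lambda^2\Big).$$
*On every run, it communicates $O\big((M+1/\alpha)d\Lambda^2\big)$ times.*

**Remark 4.2.** By (3), the radius in Theorem 4.3 of the source is admissible, for a large enough leading constant and a small enough $\gamma=O(1/T)$. That radius is at least $RM\sqrt\alpha$. Hence our first term absorbs the second, and the printed regret bound follows, once $R^2\alpha T\ge d\Lambda^2$.

## 5 Multi-Agent Reinforcement Learning

### 5.1 Algorithm: Async-NLSVI-UCB

On a dataset $Z$, the server sets $V_{H+1}=0$. For $h=H,\dots,1$, it obtains a bonus $b_h\in\mathcal W_h$ from the oracle and computes
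$$\widehat f_h\in\operatorname*{argmin}_{f\in\mathcal F_h}\sum_{k\in Z}\big(f(z_h^k)-r_h(z_h^k)-V_{h+1}(s_{h+1}^k)\big)^2,$$
$$Q_h=\min\{\widehat f_h+b_h,H\},\qquad V_h(s)=\max_aQ_h(s,a).$$
It returns all $Q_h$ and $b_h$. Each agent acts greedily for its latest $Q_h$ and communicates as in Section 3.4.

Let $\mathcal V_h$ be the set of functions $V_h$ that the server can produce from some dataset.

**Assumption 5.1 (Completeness).** $\mathcal T_h\mathcal V_{h+1}\subseteq\mathcal F_h$ for all $h\in[H]$.

The source displays no truncation at $H$, and it states completeness only for $\mathcal F_{h+1}$. However, the proof of its Lemma B.2 takes the regression noise to be bounded by $H$, and it takes the Bellman backup of a function that includes the bonus to lie in $\mathcal F_h$. We have made both requirements explicit. The truncation has no effect when the estimates are already at most $H$, and Assumption 5.1 follows from the completeness assumption of Wang et al. [2020a].

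### 5.2 Theoretical Results

Let $N(\gamma)=\max_hN(\mathcal F_h,\gamma)N(\mathcal F_{h+1},\gamma)N(\mathcal W_{h+1},\gamma)$, where the factors at level $H+1$ equal one.

**Theorem 5.2.** *Suppose Assumption 5.1 holds. Let $0<\gamma\le1/(HK)$ and*
$$\beta^2\ge C\Big[\lambda+H^2\Big(\kappa+\log\frac{2HN(\gamma)}\delta\Big)\Big].$$
*With probability at least $1-\delta$, Async-NLSVI-UCB satisfies*
$$\mathrm{Reg}(K)=O\Big(H\beta\sqrt{(1+M\alpha)dK}\,\Lambda+H^2Md\Lambda^2\Big).$$
*On every run, it communicates $O\big(H(M+1/\alpha)d\Lambda^2\big)$ times.*

**Remark 5.3 (Recovering the source's main theorem).** The source takes
$$\beta=C_\beta\Big[\sqrt\lambda+H\,C(M,\alpha)\sqrt{\log(3HMN(\gamma)/\delta)}\Big],$$
where $C(M,\alpha)\ge\sqrt{1+M\alpha}+M\sqrt\alpha$. By (3), this radius is admissible for a large enough absolute constant $C_\beta$. Enlarging $\gamma$ by a constant factor only changes $C$.

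Its communication bound is $O(H(1+M\alpha)^2\alpha^{-1}d\Lambda^2)$. (Its theorem misprints $\alpha^{-1}$ as $\alpha$; see its Appendix B.4.) Our bound implies this one.

Its regret bound is ours with $H^2(1+M\alpha)d\Lambda^2$ as the second term. Since its radius is at least $H\max\{1,M\sqrt\alpha\}$, our first term absorbs our second whenever
$$K\ge\min\{M^2,1/\alpha\}\,d\Lambda^2.\tag{4}$$
So the printed regret bound holds under (4). If (4) fails, the source's communication bound exceeds the trivial bound $K$.

The next result shows that some restriction of this kind is unavoidable. Its proof is in Appendix D.

**Proposition 5.4.** *For all $M,n\ge1$, there is a family of $2^n$ noiseless bandits, with eluder dimension at most $n$ and $T=Mn$, on which every algorithm that communicates only at the end of an agent's own rounds has worst-case expected regret at least $Mn/2$. For $n=1$, these bandits are also MDPs with $H=1$. Consequently, the regret bounds in Theorems 4.3 and 5.1 of the source do not hold for all parameters.*

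## 6 Proof Overview

The proofs rest on three lemmas, each concerning one fixed level. Appendices A and B deduce the theorems, and Appendix C proves the lemmas.

### 6.1 Confidence Radius

The first lemma bounds the noise on the server dataset directly. Together with a covering argument, it gives optimism.

**Lemma 6.1.** *Let $(\mathcal G_k)$ be a filtration such that $\mathcal G_k$ determines $m_k$, $z_k$, and the participants and communications of all earlier rounds. Let $\eta_k$ be $\mathcal G_{k+1}$-measurable and $R$-sub-Gaussian given $\mathcal G_k$. Fix $g\in\mathcal F-\mathcal F$. With probability at least $1-\delta$, for all $k\le K$,*
$$\sum_{i\in Z_k}\eta_ig(z_i)\le\frac{\lambda+\|g\|_{Z_k}^2}{8}+48R^2\Big(\kappa+\log\frac1\delta\Big).$$

### 6.2 Regret and Communication Cost

Let $\Gamma$ be the supremum, over all levels and all sequences $z_1,\dots,z_K$ of points, of
$$\sum_{i=1}^K\min\{1,D^2(z_i;[i-1])\}.$$

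**Lemma 6.2.** *If $H\le K$, then $\Gamma=O(d\Lambda^2)$.*

Because $\Gamma$ is a supremum over all sequences, it also bounds this sum when the observed points are listed in upload order. This gives the last lemma.

**Lemma 6.3.** *On every run and at every level:*

*(a) At most $(M+eC_{\mathcal B}^2/\alpha)\Gamma$ blocks have weight at least $\alpha$.*

*(b) There is a set $E$ of at most $M\Gamma$ rounds such that*
$$\sum_{k\notin E}b^k(z_k)\le\sqrt{K(\beta^2+\lambda)(eC_{\mathcal B}^2+M\alpha)\Gamma}.$$

Part (a) bounds the communication. Part (b) bounds the regret, once each round in $E$ is charged the largest possible loss.

## 7 Conclusions

Beyond standard single-agent tools, the analysis of both algorithms needs only an interval count and a two-point mixture. These give a smaller communication bound and a radius in which $\kappa$ is added to the log covering number instead of multiplying it. For bandits, the additive regret term $Md$ is necessary up to logarithms. We do not know whether the factor $H^2$ in the corresponding MDP term is necessary.

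## A The Bandit Case: Proof of Theorem 4.1

### A.1 Optimism

Apply Lemma 6.1 to $g'=f'-f^*$ for each $f'$ in a minimal $\gamma$-cover of $\mathcal F$, with total failure probability $\delta/2$.

The conditional expectation of $e^{|\eta_t|/R}$ is at most $2\sqrt e\le e^2$. So Markov's inequality gives $\sum_t|\eta_t|\le R(2T+\log(2/\delta))$ with probability at least $1-\delta/2$. We work on the intersection of these events.

Let $\widehat f$ be computed from a server dataset $Z$. Put $g=\widehat f-f^*$, and choose $g'$ as above within $\gamma$ of $g$. Since $\widehat f$ fits the data at least as well as $f^*$,
$$\begin{aligned}\|g\|_Z^2&\le2\sum_{t\in Z}\eta_tg(a_t)\\&\le\frac{\lambda+\|g'\|_Z^2}4+96R^2\Big(\kappa+\log\frac{2N(\mathcal F,\gamma)}\delta\Big)+2\gamma\sum_{t=1}^T|\eta_t|.\end{aligned}$$
Substitute $\|g'\|_Z^2\le2\|g\|_Z^2+2\gamma^2T$ and $\gamma\le R/T$. Rearranging gives $\|g\|_Z\le\beta$. By (2), $|\widehat f-f^*|\le b_Z$.

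### A.2 Regret Upper Bound

Let $\widehat f+b^t$ be the decision function used in round $t$. For every $a\in\mathcal A_t$,
$$f^*(a)\le(\widehat f+b^t)(a)\le(\widehat f+b^t)(a_t)\le f^*(a_t)+2b^t(a_t).$$
The regret of a round is also at most $2$. With $E$ from Lemma 6.3(b), we get
$$\mathrm{Reg}(T)\le2M\Gamma+2\sum_{t\notin E}b^t(a_t).$$
Lemmas 6.2 and 6.3(b), together with $\lambda\le\beta^2$, give the stated bound.

### A.3 Communication Cost

There is one communication per uploaded block. The bound follows from (P2) and Lemmas 6.2 and 6.3(a). ∎

## B The MDP Case: Proof of Theorem 5.2

If $K<H$, the regret is at most $H^2$ and there are at most $H$ communications, so both claims hold. Assume from now on that $H\le K$.

### B.1 Optimism

Group the members of $\mathcal V_{h+1}$ according to the nearest points to $\widehat f_{h+1}$ and $b_{h+1}$ in minimal $\gamma$-covers of $\mathcal F_{h+1}$ and $\mathcal W_{h+1}$. Choosing one member of each group gives a deterministic $4\gamma$-cover contained in $\mathcal V_{h+1}$.

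For each level $h$, each $V'$ in this cover, and each $f'$ in a minimal $\gamma$-cover of $\mathcal F_h$, apply Lemma 6.1 to
$$g'=f'-\mathcal T_hV',\qquad \eta_k'=V'(s_{h+1}^k)-(\mathbb P_hV')(z_h^k).$$
Here $\mathcal G_k$ is the history up to and including $z_h^k$, and $g'\in\mathcal F_h-\mathcal F_h$ by Assumption 5.1. The noise is centered and bounded by $H$, so we may take $R=H$. There are at most $HN(\gamma)$ applications. Give each failure probability $\delta/(2HN(\gamma))$, and work on the event that all succeed.

Consider the server's computation on any of its datasets $Z$. Put
$$g=\widehat f_h-\mathcal T_hV_{h+1},\qquad \eta_k=V_{h+1}(s_{h+1}^k)-(\mathbb P_hV_{h+1})(z_h^k).$$
Since $\mathcal T_hV_{h+1}\in\mathcal F_h$, the definition of $\widehat f_h$ gives $\|g\|_Z^2\le2\sum_{k\in Z}\eta_kg(z_h^k)$.

Choose cover elements with $\|g-g'\|_\infty\le5\gamma$ and $|\eta_k-\eta_k'|\le8\gamma$. The quantities $g,g',\eta_k,\eta'_k$ are bounded by $2H$ in absolute value. Replacing $(g,\eta)$ by $(g',\eta')$ therefore changes each side by $O(HK\gamma)=O(1)$, and so
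$$\|g'\|_Z^2\le\frac{\lambda+\|g'\|_Z^2}4+96H^2\Big(\kappa+\log\frac{2HN(\gamma)}\delta\Big)+O(1).$$
Hence $\|g\|_Z\le\|g'\|_Z+5\gamma\sqrt K\le\beta$, and (2) gives $|\widehat f_h-\mathcal T_hV_{h+1}|\le b_h$.

Thus, with probability at least $1-\delta/2$, every server output, including the initial one, satisfies
$$\min\{\mathcal T_hV_{h+1},H\}\le Q_h\le\mathcal T_hV_{h+1}+2b_h\qquad(h\in[H]).\tag{5}$$
Since $Q_h^*\le H$, backward induction on the first inequality gives $V_h\ge V_h^*$.

### B.2 Regret Upper Bound

Let $\mathbb E_k$ denote expectation given the history up to and including $m_k$ and $s_1^k$. Put
$$Y_k=\min\Big\{H,\ 2\sum_{h=1}^Hb_h^k(z_h^k)\Big\}.$$
We claim that if the functions held in episode $k$ satisfy (5), then the regret of that episode is at most $2\mathbb E_kY_k$.

For these functions, let $\Delta_h=V_h-V_h^{\pi_k}$, so that $\Delta_h\le H$ and $\Delta_{H+1}=0$. The policy is greedy, so (5) gives
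$$\Delta_h(s_h^k)\le2b_h^k(z_h^k)+(\mathbb P_h\Delta_{h+1})(z_h^k).$$
Hence $U_h=\Delta_h(s_h^k)+2\sum_{j<h}b_j^k(z_j^k)$ is a submartingale in $h$.

Let $\tau$ be the first $h$ with $2\sum_{j\le h}b_j^k(z_j^k)\ge H$, or $H+1$ if there is none. This is a stopping time, since $s_h^k$ determines $z_h^k$. If $\tau\le H$, then $U_\tau\le2H=2Y_k$. Otherwise $U_\tau=Y_k$. Optional stopping now proves the claim:
$$V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\le U_1\le\mathbb E_kU_\tau\le2\mathbb E_kY_k.$$

Since $0\le Y_k\le H$, the Azuma–Hoeffding inequality gives, with probability at least $1-\delta/2$,
$$\sum_k\mathbb E_kY_k\le\sum_kY_k+H\sqrt{2K\log(2/\delta)}.$$
The last term is $O(\beta\sqrt K)$.

Apply Lemma 6.3(b) at every level. The $H$ exceptional sets together contain at most $HM\Gamma$ episodes, each with $Y_k\le H$. Therefore
$$\sum_kY_k\le H^2M\Gamma+2H\sqrt{K(\beta^2+\lambda)(eC_{\mathcal B}^2+M\alpha)\Gamma}.$$
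Lemma 6.2 and $\lambda\le\beta^2$ give the regret bound.

### B.3 Communication Cost

By (P2), every uploaded block is counted by Lemma 6.3(a) at some level. The number of communications is therefore at most
$$H(M+eC_{\mathcal B}^2/\alpha)\Gamma=O\big(H(M+1/\alpha)d\Lambda^2\big).\qquad∎$$

## C Proofs of the Auxiliary Lemmas

### C.1 Proof of Lemma 6.1

Let $\rho=M\alpha$, so that $q=\rho/(1+\rho)$. Let $\theta$ equal $-1/\rho$ with probability $q^2/2$, and $1$ otherwise. Then
$$\mathbb E\theta=1-q/2\ge1/2,\qquad \mathbb E\theta^2\le2.$$
Put $\mu=1/(24R^2)$. For a set $B$ of rounds, define
$$X_B=\sum_{i\in B}\eta_ig(z_i),\qquad \phi_B(\theta)=\mu\theta X_B-\tfrac12\mu^2R^2\theta^2\|g\|_B^2.$$

Label the $j$-th block of agent $m$ by $(m,j)\in[M]\times[K]$. The label of the block containing round $i$ is $\mathcal G_i$-measurable. So, for any fixed assignment of numbers $\theta_B$ to the labels, $\exp\sum_B\phi_B(\theta_B)$ is a supermartingale in $k$ starting at $1$, where $B$ ranges over the blocks as they stand after round $k$. Averaging over independent copies of $\theta$, one per label, shows that
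$$\prod_B\mathbb E_\theta e^{\phi_B(\theta)}$$
is also a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. On this event, fix $k$, write $Z=Z_k$, and bound each factor from below.

*Uploaded blocks.* By Jensen's inequality,
$$\log\mathbb E_\theta e^{\phi_B(\theta)}\ge\mu(1-q/2)X_B-\mu^2R^2\|g\|_B^2.\tag{6}$$

*Pending blocks.* We have $\mathbb E_\theta e^{\phi_B(\theta)}\ge(1-q)e^{\phi_B(1)}+q\cdot\frac q2e^{\phi_B(-1/\rho)}$. The weighted AM–GM inequality then gives
$$\begin{aligned}\log\mathbb E_\theta e^{\phi_B(\theta)}&\ge(1-q)\phi_B(1)+q\phi_B(-1/\rho)-q\log\frac2q\\&=-\frac{\mu^2R^2}{2\rho}\|g\|_B^2-\frac\kappa M.\end{aligned}\tag{7}$$
The equality uses $(1-q)-q/\rho=0$, which cancels the noise, and $(1-q)+q/\rho^2=1/\rho$. Moreover, (1), (P1) and $Z(B)\subseteq Z$ give
$$\|g\|_B^2\le\big(\lambda+\|g\|_{Z(B)}^2\big)\sum_{i\in B}w_i\le\alpha\big(\lambda+\|g\|_Z^2\big).$$

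The uploaded blocks partition $Z$, and at most $M$ blocks are pending. Summing (6) and (7) therefore yields
$$\mu(1-q/2)X_Z\le\tfrac32\mu^2R^2\big(\lambda+\|g\|_Z^2\big)+\kappa+\log(1/\delta).$$
The right side is nonnegative. Dividing by $\mu(1-q/2)\ge\mu/2$ proves the lemma. ∎

### C.2 Proof of Lemma 6.2

Write $D_i^2=D^2(z_i;[i-1])$, and choose $g_i\in\mathcal F-\mathcal F$ with
$$D_i^2\le\frac{2g_i(z_i)^2}{\lambda+\|g_i\|_{[i-1]}^2}.$$
The indices with $|g_i(z_i)|\le2\sqrt{\lambda/K}$ contribute at most $8$ in total. Divide the others into groups according to $\epsilon<|g_i(z_i)|\le2\epsilon$, where $\epsilon=2^j\sqrt{\lambda/K}$ and $j\ge1$. Since $|g_i|\le2H\le2K$, there are $O(\Lambda)$ groups.

Fix a group and start with empty bins numbered $0,1,2,\dots$. Take its indices in increasing order, and put $z_i$ in the first bin of whose contents it is $\epsilon$-independent. An empty bin always qualifies, as witnessed by $g_i$. By construction, each bin receives at most $d$ points.

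If $z_i$ lands in bin $r\ge1$, it is $\epsilon$-dependent on $r$ disjoint collections of earlier points. Since $|g_i(z_i)|>\epsilon$, each collection contributes more than $\epsilon^2$ to $\|g_i\|_{[i-1]}^2$. Hence $D_i^2\le8/r$. The group thus contributes at most $d(1+\sum_{r=1}^K8/r)=O(d\Lambda)$ to the truncated sum. Summing over the groups proves the lemma. ∎

### C.3 Proof of Lemma 6.3

List the blocks in upload order, followed by those still pending at the end of the run. Renumber the rounds $1,\dots,K$ along this list, and put $u_i=\min\{1,D^2(z_i;[i-1])\}$. Then $\sum_iu_i\le\Gamma$.

In this numbering, the base of a block $B$ is a prefix $[p]$. Here $p$ is the last index of the same agent's previous block, or $0$ if there is none. Call $\{p+1,\dots,\max B\}$ the *window* of $B$, and call $B$ *stale* if the $u_i$ in its window sum to at least $1$. The windows of one agent are disjoint, so each agent has at most $\Gamma$ stale blocks. In total, at most $M\Gamma$ blocks are stale.

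Suppose $B$ is not stale. Every $j$ in its window has $u_j<1$, so $u_j=D^2(z_j;[j-1])$. Thus every $g\in\mathcal F-\mathcal F$ satisfies
$$\lambda+\|g\|_{[j]}^2\le(1+u_j)\big(\lambda+\|g\|_{[j-1]}^2\big).$$
For $i\in B$, multiplying these inequalities over $p<j<i$ gives $\lambda+\|g\|_{[i-1]}^2\le e(\lambda+\|g\|_{[p]}^2)$. By (1),
$$w_i\le C_{\mathcal B}^2D^2(z_i;[p])\le eC_{\mathcal B}^2u_i.$$
Hence the blocks that are not stale have total weight at most $eC_{\mathcal B}^2\Gamma$.

At most $eC_{\mathcal B}^2\Gamma/\alpha$ of those blocks can have weight at least $\alpha$. Adding the stale blocks proves (a).

For (b), let $E$ consist of the last round of each stale block. By (P1),
$$\sum_{k\notin E}w_k\le eC_{\mathcal B}^2\Gamma+\alpha M\Gamma.$$
Since $b^k(z_k)^2=(\beta^2+\lambda)w_k$, the Cauchy–Schwarz inequality proves (b). ∎

## D Proof of Proposition 5.4

Take $\mathcal A=[n]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^n$, let $f_\sigma(j,x)=\mathbf 1\{x=\sigma_j\}$. The absolute difference of two such functions at $(j,x)$ does not depend on $x$. An independent sequence therefore uses each $j$ at most once, so the eluder dimension is at most $n$.

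The run has $n$ phases. In phase $j$, every agent acts once, with decision set $\{j\}\times\{\pm1\}$. Draw $\sigma$ uniformly. When an agent acts in phase $j$, all of its observations and downloads date from earlier phases, so they are independent of $\sigma_j$. It therefore errs with probability $1/2$. Hence some $\sigma$ gives expected regret at least $Mn/2$.

For $n=1$, the decision set is fixed. The instance is then a one-state MDP with $H=1$ and $K=M$ that satisfies Assumption 5.1. Its regret is at most $M$ and has expectation at least $M/2$, so it is at least $M/4$ with probability at least $1/3$.

Now take $\lambda=R=1$, $\alpha=1/M^2$ and $\delta=1/4$. The eluder dimension is at most one and the covering number is at most two. Both of the source's printed bounds then assert regret $O(\sqrt M\log^2M)$ with probability at least $3/4$. This is a contradiction for large $M$. ∎
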